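# Truthful and stable allocation of emission permits with payments: score auctions and a characterization of the CEA rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how a capped amount of taxed emission permits can be distributed among firms with Leontief technologies when the authority may also use payments that depend on the firms' reports. We consider deterministic, anonymous and non-wasteful mechanisms that are individually rational and run no deficit. We prove that exactly one of them is incentive compatible and has a non-empty pessimistic core whenever permit demands are subadditive: the constrained equal awards ($CEA$) rule, with no payment other than the tax.

We also determine all the implementable allocation rules that are consistent and continuous in the cap. Up to ties, they serve tons in the order of a score that depends only on the bid for the ton and on the number of tons its claimant already holds. The $CEA$ rule and the Vickrey auction are the two extreme cases. Run without subsidies, such an auction is stable in all industries where every firm demands at least an equal share of the cap if and only if no claimant ever receives more than twice the award of a rationed rival.

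## 1 Introduction

An authority that has committed itself to a ceiling on greenhouse gas emissions must decide who may emit. It can ration permits at a fixed price, auction them, or combine the two methods. It seldom knows what a permit is worth to each firm, so it needs truthful reports. Its choice also affects cooperation, because it determines what a group of firms can obtain by leaving a joint venture and applying for permits separately.

Gutiérrez, Llorca, Sánchez-Soriano and Mosquera (2018) study both issues for linear production situations. Their authority sets a cap, charges a tax per ton and divides the cap by a bankruptcy rule. They recommend the $CEA$ rule for two reasons: it is incentive compatible and, under a condition on the demands, the resulting game with externalities has a non-empty pessimistic core. The flat tax is an assumption of their model, and they leave auctions and firms with different technologies for future work. Thus it is not known whether their system is one among many with these two properties.

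We allow payments to depend on the reports in an arbitrary way and ask three questions:

a) Which combinations of prices and quantities make firms report truthfully?

b) Can any of them replace the flat tax and the $CEA$ rule without losing stability?

c) In which industries is there room for an auction, and how much?

Throughout, mechanisms are deterministic, anonymous, non-wasteful and individually rational, and they run no deficit.

Theorem 7 answers a) for rules that are consistent and continuous in the cap, as the proportional, equal awards, equal losses and Talmud rules are. A firm reports a whole profit function. Nevertheless, up to ties, the priority of its $t$-th ton can only depend on $t$ and on the marginal profit $m$ of that ton. Every such rule is described by a monotone score $\sigma(m,t)$, and every score occurs.

Theorem 12 answers b), without assuming consistency or continuity. Incentive compatibility, together with stability in all industries with subadditive demands, forces both the $CEA$ rule and the flat tax.

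Theorem 13 answers c) for the auctions of Theorem 7, run without subsidies. All of them are stable when cooperation consists only in reallocating permits. When firms also pool resources, and each demands at least an equal share of the cap, stability is guaranteed exactly when no claimant can receive more than twice the award of a rationed rival.

Section 2 discusses related work and Section 3 explains the approach. The model is given in Section 4. Section 5 deals with incentive compatibility and Section 6 with stability. Sections 7 and 8 contain managerial implications and final remarks. The proofs are collected in the appendix.

## 2 Literature review

Three lines of research are relevant: (i) production games with a limited resource, (ii) rationing rules, and (iii) truthful mechanisms with money.

Owen (1975) obtains core allocations of linear production games from dual prices. Gutiérrez et al. (2016) add a limited external resource, use the cores studied by Funaki and Yamato (1999), and show that these can be empty. Gutiérrez et al. (2018) is the closest work to ours. It gives sufficient conditions for stability at a fixed price, but no converse. We use the duality argument of these papers, and our test industries adapt the direct markets of Shapley and Shubik (1969).

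Young (1987) proves that symmetric, consistent and continuous bankruptcy rules are parametric, and Kaminski (2006) extends this to more general types of claimants. Lemma 5 follows Young's replication argument. Sprumont (1991) and Ching (1994) characterize the uniform rule, which here is the $CEA$ rule, by strategy-proofness when there is no money. One induction in the proof of Theorem 12 is modeled on Ching's. With money their conclusion fails, as the Vickrey (1961) auction shows. Zumer et al. (2026) obtain truthful claims through linear costs of claiming, in a model where a claimant's private information is one number.

With money, Roberts (1979) characterizes implementable rules on unrestricted domains. Dobzinski and Nisan (2015) show that multi-unit auctions admit further truthful mechanisms and give characterizations for two bidders. For a single indivisible object, Mishra and Quadir (2014) characterize the implementable non-bossy rules by a priority order on bids. This is the closest analogue of Theorem 7 that we know, but their types are one-dimensional. Scores are used to construct truthful multi-unit auctions by Gkatzelis et al. (2017), whereas our concern is their necessity. The payment formula in Lemma 6 is the usual envelope formula (Myerson, 1981).

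Finally, Goldberg and Hartline (2005) and Hagen (2023) derive fixed prices by requiring that no group gain from a joint misreport with side payments. Our requirement is different. Groups may gain by cooperating, and we only ask that some division of the industry's profit be unblocked. Many auctions meet this requirement when firms merely exchange permits and money (Theorem 13(a)).

## 3 Our proposal

We keep the cap and the tax. Each claimant, which may be a firm or a coalition, reports its profit as a function of the permits it receives. The authority then chooses awards and *surcharges*, that is, payments on top of the tax. Bankruptcy rules are the case in which only demands are used and surcharges are zero. An auction with the tax as its reserve price is another case. Surcharges may be negative for some claimants, so the authority may also make buyers compensate sellers.

Two ideas drive the results. The first is to vary the cap. If awards grow continuously with it, a truthful mechanism must decide on each ton separately, and this leads to scores.

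The second is to add to the industry a supplier that emits nothing but can make any one emitter much more profitable. If permits can be bought, each emitter can threaten to leave with the supplier and outbid the rest. A core allocation must answer all these threats at once. We show that this is possible only if bidding more never brings more permits.

## 4 Preliminaries

### 4.1 Production situations

Let $N$ be a set of $n$ firms. For $x\in\mathbb R^N$ we write $x(S)=\sum_{i\in S}x_i$. An *LPP situation* $(A,B,p,r,c)$ is defined as in Gutiérrez et al. (2018). The non-negative production matrix $A$ consists of resource rows $A_0$ and a strictly positive row $e$ of emissions. Firm $i$ owns the resource bundle $b^i\ge0$, a column of $B$, and $b^S=\sum_{i\in S}b^i$. The cap $r$ and the tax $c$ are positive, and prices satisfy $p_j>ce_j$. Every resource is owned by some firm, and some resource is needed for every good.

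With $z$ permits, coalition $S$ earns

$$u_S(z)=\max\{(p-ce)\cdot x:\ A_0x\le b^S,\ e\cdot x\le z,\ x\ge0\}. \tag{1}$$

Thus the tax is paid on emissions, and spare permits can be left unused. The *demand* $d_S$ is the smallest maximizer of $u_S$, and $d_i=d_{\{i\}}$. For $z\le d_S$, (1) is the value used by Gutiérrez et al. (2018). Note that $d_S$ may differ from $d(S)=\sum_{i\in S}d_i$. Demands are *subadditive* if $d_S\le d(S)$ for all $S$.

A *type* is a non-zero, bounded, concave and piecewise linear function $u:\mathbb R_+\to\mathbb R_+$ with finitely many pieces and $u(0)=0$. It increases up to its demand $d(u)>0$ and is constant afterwards. Each $u_S$ is a type or is zero. We denote one-sided derivatives by $D^+u$ and $D^-u$, and put $L_{m,t}(z)=m\min\{z,t\}$.

### 4.2 Rules and mechanisms

A *problem* consists of a finite profile of types $u=(u_i)_{i\in K}$ and a cap $r\ge0$. An *award vector* is a vector $z$ with

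$$0\le z_i\le d(u_i),\qquad z(K)=\min\Big\{r,\sum_{i\in K}d(u_i)\Big\}.$$

This is the usual requirement on bankruptcy rules, and it is what we mean by non-wasteful. Claimant $i$ is *rationed* if $z_i<d(u_i)$.

**Definition 1** *A rule $f$ selects an award vector for every problem. A mechanism $(f,s)$ also selects surcharges with $s_i\le u_i(f_i)$ and $\sum_i s_i\ge0$. Both are required to be anonymous: permuting the types permutes the awards and surcharges. The mechanism is incentive compatible at cap $r$ if, for every profile $u$, claimant $i$ and type $w$,*

$$u_i(f_i(u,r))-s_i(u,r)\ \ge\ u_i(f_i((w,u_{-i}),r))-s_i((w,u_{-i}),r).$$

*A rule is implementable if it belongs to a mechanism that is incentive compatible at every cap.*

In particular, equal types receive equal awards.

**Definition 2** *A rule is regular if it is continuous in the cap and consistent, i.e., $z=f(u,r)$ implies $z_J=f(u_J,z(J))$ for every non-empty group $J$ of claimants.*

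No continuity in the types is required. The *outcomes* of a profile $u$ are the vectors $f(u,r)$, $r\ge0$.

The $CEA$ rule awards $\min\{d_i,\lambda\}$ to a claimant with demand $d_i$, where $\lambda$ is common to all. Equivalently, nobody receives more than a rationed claimant. It can also be written as

$$CEA_i=\min\{d_i,\omega(d_{-i})\},\quad\text{where }\omega=\omega(d_{-i})\text{ solves }\ \omega+\sum_{j\ne i}\min\{d_j,\omega\}=r. \tag{2}$$

Indeed, if $d_i\ge\omega$ we can take $\lambda=\omega$. If $d_i<\omega$, the level $\omega$ does not exhaust the cap, so $i$ is served in full.

### 4.3 Games with externalities

**Definition 3** *Fix a mechanism and an LPP situation. Given a partition $P$ of $N$, the blocks $S$ with $u_S\neq0$ are the claimants and obtain $V(S|P)=u_S(f_S)-s_S$. The other blocks file no claim and obtain $0$. Let $v^-(S)=\min_{P\ni S}V(S|P)$. The mechanism is stable in this situation if the pessimistic core*

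$$\{x\in\mathbb R^N:\ x(N)=v^-(N),\ x(S)\ge v^-(S)\text{ for all }S\}$$

*is non-empty.*

For a bankruptcy rule without surcharges, this is the pessimistic core of Gutiérrez et al. (2018).

## 5 Incentive compatible combinations of prices and quantities

**Definition 4** *A score is a function $\sigma:(0,\infty)^2\to\mathbb R$ that is non-decreasing in its first argument, non-increasing in its second, and satisfies $\sigma(m,t)>\sigma(m',t')$ whenever $m>m'$ and $t<t'$. An award vector $z$ respects $\sigma$ if, for all claimants $i\ne j$ with $i$ rationed and $z_j>0$,*

$$\sigma(m,t)\le\sigma(m',t')\quad\text{whenever}\quad m<D^+u_i(z_i),\ \ t>z_i,\ \ m'>D^-u_j(z_j),\ \ t'<z_j.$$

In words, the first ton refused to $i$ does not outscore the last ton granted to $j$. The strict inequalities leave ties open where $\sigma$ jumps.

The score $-t$ gives the $CEA$ rule, and the score $m$ gives the awards that maximize total profit. Scores such as $m/t$ and $m-t$ weigh bids against holdings.

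We need two preliminary results.

**Lemma 5** *Let $f$ be regular.*

*(a) Every outcome of a subprofile is the restriction of an outcome of the whole profile.*

*(b) Awards are non-decreasing in the cap. Hence any two outcomes of a profile are comparable componentwise.*

**Lemma 6** *Let $f$ be regular. For fixed rivals, let $z(u,r)$ be the award of a claimant of type $u$. Then $f$ is implementable if and only if, for all rivals, caps and types,*

$$z(u,r)=a<b=z(w,r)\quad\Longrightarrow\quad D^+u(a)\le D^-w(b). \tag{3}$$

*In that case exactly one choice of non-negative surcharges implements $f$, and it leaves type $u$ with the payoff*

$$\int_0^1u\big(z(\theta u,r)\big)\,d\theta. \tag{4}$$

The next theorem turns incentive compatibility, which compares different problems, into a condition that can be checked within each problem.

**Theorem 7** *For a regular rule $f$ the following statements are equivalent.*

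*(i) $f$ is implementable.*

*(ii) In every problem, $f_i<f_j$ implies $D^+u_i(f_i)\le D^-u_j(f_j)$.*

*(iii) There is a score that the awards of $f$ respect in every problem.*

Condition (ii) says that total profit cannot be raised by a small transfer of permits from a claimant with more to a claimant with fewer. In (iii) the same score serves for all caps and all numbers of claimants. The description is completed by the following result.

**Proposition 8** *Let $\sigma$ be a score.*

*(a) Some regular rule respects $\sigma$ in every problem.*

*(b) There is a Lebesgue null set $Z\subset(0,\infty)^2$ with the following property. If no slope of one claimant and slope of another form a pair in $Z$, then exactly one award vector respects $\sigma$.*

We call a regular implementable rule, together with its non-negative surcharges, a *score auction*. The score $m$ yields the Vickrey auction with the tax as reserve price.

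## 6 Stable allocation of the permits

The first lemma provides core allocations, and the second provides industries on which mechanisms can be tested.

**Lemma 9** *Let $(f,s)$ be incentive compatible at cap $r$.*

*(a) If $f=CEA$ for all profiles with $k$ claimants at this cap, then $s=0$ for those profiles. In particular, a sole claimant pays no surcharge, and $v^-(N)=u_N(r)$.*

*(b) The mechanism is stable in a situation with cap $r$ if there is $h\in\mathbb R^N_+$ with $h(N)\le r$ and $v^-(S)\le u_S(h(S))$ for all $S\ne N$.*

**Lemma 10** *Let $r,c>0$. For each $i\in N$ let $w_i$ be a type or zero, and let $M>0$ exceed all their slopes. Let $\mathcal J$ be a non-empty family of coalitions with at least two members, with numbers $e_S>0$, $S\in\mathcal J$. Give each firm one unit of a resource of its own, called its plant, and one unit of a common resource. Introduce the following goods, each of which uses one unit of the common resource:*

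- *for each kink $t>0$ of $w_i$, a good that uses plant $i$, emits $t$ and earns $w_i(t)$ after tax;*
- *for each $S\in\mathcal J$, a joint good that uses the plants of all members of $S$, emits $e_S$ and earns $Me_S$ after tax.*

*This is an LPP situation with $u_{\{i\}}=w_i$. Moreover, $u_T(z)\le Mz$ for all $T$ and $z$, with equality if $T$ contains some $S\in\mathcal J$ with $z\le e_S$.*

Some restriction on the industries is unavoidable. Take three firms with $w_i=0$ and $e_S=r$ for every pair. Under any incentive compatible mechanism, each pair and the grand coalition obtain $Mr$, so the core is empty. Here cooperation creates new demand for permits. The next example shows that an auction can fail even when it does not.

**Example 11** *Let $r=1$, $w_0=0$, $w_1=w_2=L_{1,1}$, $M=10$ and $e_S=1$ for the three pairs. Demands are subadditive, and $v^-(N)=v^-(\{1,2\})=10$.*

*In the Vickrey auction, $\{0,1\}$ wins the whole cap for a surcharge of $1$ and obtains $9$, and so does $\{0,2\}$. Since $9+9+10>2\cdot10$, the core is empty. Under the $CEA$ rule these two coalitions obtain $5$ each, and $(0,5,5)$ is in the core.*

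### 6.1 A characterization of the CEA rule with a flat tax

The following theorem covers all the mechanisms of Definition 1, whether regular or not.

**Theorem 12** *Fix a cap $r>0$ and a tax $c>0$. For a mechanism $(f,s)$ the following statements are equivalent.*

*(i) It is incentive compatible at cap $r$, and it is stable in every LPP situation with cap $r$, tax $c$ and subadditive demands.*

*(ii) $f(u,r)=CEA(u,r)$ and $s(u,r)=0$ for every profile $u$.*

Neither property in (i) can be dropped. The Vickrey auction is incentive compatible but fails in Example 11. The proportional rule without surcharges is not incentive compatible. It is stable under subadditive demands, because a coalition facing separate outsiders receives at most the sum of its members' separate awards, so the proof of Lemma 9(b) applies.

### 6.2 Stability of score auctions

On other classes of industries there may be room for prices. A situation is *separable* if

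$$u_S(z)=\max\Big\{\sum_{i\in S}u_{\{i\}}(y_i):\ y\ge0,\ y(S)=z\Big\}\quad\text{for all }S\text{ and }z.$$

This describes firms with different technologies that cooperate only by reallocating permits.

**Theorem 13** *Consider a score auction with rule $f$.*

*(a) It is stable in every separable LPP situation.*

*(b) It is stable in every LPP situation with $d_i\ge r/n$ for all $i$ if and only if, in every problem,*

$$f_j\le2f_i\quad\text{whenever claimant $i$ is rationed.} \tag{5}$$

*(c) It is stable in every LPP situation with $d_i+d_j\ge2r/n$ for all $i\ne j$ if and only if $f=CEA$.*

*Parts (b) and (c) remain true if only situations with $d_N>r$ are considered.*

Corollary 13 of Gutiérrez et al. (2018) states that the $CEA$ rule is stable if $d_N>r$ and $d_i+d_j\ge2r/n$ for all $i,j$. If this hypothesis refers to distinct firms, part (c) shows that no other score auction has that property. If it includes $i=j$, part (b) identifies all those that do.

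**Example 14** *Let $\sigma(m,t)=\kappa(m)/t$, where $\kappa$ is non-decreasing with values in $[1,2]$. If $i$ is rationed, Definition 4 gives $1/t\le2/t'$ for all $t>z_i$ and $t'<z_j$. Hence (5) holds.*

*Take $\kappa(m)=\min\{2,\max\{1,m/20\}\}$ and the industry of Example 3 in Gutiérrez et al. (2018). There $r=50$, firm 1 has slope $46$ up to $40/3$ and slope $16$ from there up to $20$, and the other two firms have types $L_{46,20}$ and $L_{46,25}$. The auction is stable by Theorem 13(b).*

*If the firms claim separately, the auction awards $(40/3,55/3,55/3)$ and total profit before surcharges is $2300$, the maximum possible. The $CEA$ awards yield $2200$.*

## 7 Managerial implications

For an authority that wants a regular truthful rule, the design problem reduces, up to ties, to choosing one function of two variables. The surcharges then follow from (4). The proof of Lemma 6 shows that each claimant faces a tariff whose marginal price does not decrease with quantity. Quantity discounts therefore play no role.

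The appropriate score depends on how firms cooperate. If they only exchange permits, every score auction is stable, and the authority can pursue efficiency or revenue. If they also pool resources and each demands at least an equal share of the cap, bids may influence awards up to a factor of two.

If the guarantee must cover all industries with subadditive demands, including those with non-emitting suppliers, only the flat tax and the $CEA$ rule remain. The authority's revenue is then the tax times the permits issued, and no other mechanism of Definition 1 offers the same two guarantees.

## 8 Concluding remarks

We have shown that incentive compatibility and stability under subadditive demands characterize the system proposed by Gutiérrez et al. (2018), among anonymous, non-wasteful and individually rational mechanisms without deficit. We have also described all the regular truthful alternatives to it.

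The necessity statements concern guarantees over classes of industries, and an auction may well be stable in a particular one. As in Gutiérrez et al. (2018), incentive compatibility refers to a claimant that uses its permits and does not resell them outside the mechanism. We have not treated randomized mechanisms, rules based on historical emissions, or the optimistic core. The classification of implementable rules that are not regular also remains open.

## 9 Appendix

**Proof of Lemma 5.** (a) As the cap grows, the total award of the subgroup moves continuously from $0$ to its total demand. Stop when it equals the total of the given outcome, and apply consistency.

(b) Let $(a(\rho),b(\rho))$ be the awards of two types $(u,w)$ at cap $\rho\in[0,d(u)+d(w)]$. By (a) and anonymity, $(a(\rho),b(\rho),\dots,b(\rho))$ is an outcome of the profile with one $u$ and $l$ copies of $w$. An outcome is determined by its total, so $a+lb$ is injective. It is also continuous, non-negative and zero at $0$, so it is increasing. Dividing by $l$ and letting $l\to\infty$ shows that $b$ is non-decreasing. The same holds for $a$.

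In a general profile, if a larger cap lowered one award, it would raise another. By consistency this contradicts the case of two claimants. ■

**Proof of Lemma 6.** *Necessity.* Adding the two incentive constraints between types $u$ and $\psi$ gives, for every cap $\rho$,

$$(\psi-u)(z(\psi,\rho))\ge(\psi-u)(z(u,\rho)). \tag{6}$$

Let $z(u,r)=a<b=z(w,r)$. We first show that

$$u'\le w'\ \text{ on }(a,b),\text{ except at kinks.} \tag{7}$$

Otherwise there are $a<t_1<t_2<b$ such that $u$ and $w$ have constant slopes $m>m'$ on $(t_1,t_2)$. In particular $t_2\le d(u)$. By continuity in the cap, there are $r_1>r>r_2$ with $z(u,r_1)=t_1$ and $z(w,r_2)=t_2$.

Let $\psi$ be a type with demand $t_2$ whose slope exceeds all slopes of $u$ and $w$ on $(0,t_1)$ and equals $(m+m')/2$ on $(t_1,t_2)$. On $[0,t_2]$, the only maximizer of $\psi-u$ is $t_1$, and the only maximizer of $\psi-w$ is $t_2$. Since awards do not exceed demands, (6) gives $z(\psi,r_1)=t_1$ and $z(\psi,r_2)=t_2$. This contradicts Lemma 5(b) and proves (7).

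Now suppose that $D^+u(a)>\mu>D^-w(b)$, and let $L=L_{\mu,b}$. If $z(L,r)>a$, then (7) for the pair $(u,L)$ fails just to the right of $a$. Otherwise $z(L,r)<b$, and (7) for the pair $(L,w)$ fails just to the left of $b$. Hence (3) holds.

*Sufficiency.* Fix the rivals and the cap, and write $z(u)$ for $z(u,r)$. For $t>0$ define the non-decreasing function

$$\tau(t)=\sup\{D^+u(z(u)):\ z(u)<t\}\in[0,\infty].$$

The set is non-empty because it contains types with demand below $t$. Let $w$ be a type. For $t\le z(w)$, (3) gives $\tau(t)\le D^-w(z(w))\le D^-w(t)$. For $t>z(w)$, we have $\tau(t)\ge D^+w(z(w))\ge D^+w(t)$. Therefore $z(w)$ maximizes $w(x)-\int_0^x\tau$ over $x\ge0$. The surcharge $\int_0^{z(w)}\tau$ is thus incentive compatible and lies in $[0,w(z(w))]$. It is anonymous because $f$ is.

*Uniqueness.* Take any non-negative surcharges that implement $f$, and let $\pi(\theta)$ be the payoff of type $\theta u$. Incentive compatibility gives $\pi(\theta')\ge\pi(\theta)+(\theta'-\theta)u(z(\theta u))$. So $\pi$ is convex with subgradient $u(z(\theta u))$. Since $0\le\pi(\theta)\le\theta u(r)$, integration gives (4). ■

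**Proof of Theorem 7.** *(i) implies (ii).* Suppose (ii) fails. By consistency there are two types $(u,w)$ that receive $a<b$ at cap $r=a+b$, with $D^+u(a)>\mu>D^-w(b)$ for some $\mu$. Let $L=L_{\mu,r}$.

By (3), $L$ receives at most $a$ against $w$. The cap is exhausted, so $w$ receives some $b'\ge b$ against $L$. By anonymity, $L$ receives $r/2<b'$ against $L$. Applying (3) with rival $L$ gives $\mu\le D^-w(b')\le D^-w(b)$, a contradiction.

*(ii) implies (i).* We verify (3). Let $u$ and $w$ receive $a<b$ against the same rivals at cap $r$. If $a=d(u)$, then $D^+u(a)=0$ and we are done. Otherwise the rivals receive a total of $r-a$ against $u$, and at most $r-b$ against $w$.

By Lemma 5(a), extend the first of these outcomes to the profile containing the rivals, $u$ and $w$. Let $b'$ be the award of $w$ there. Deleting $u$ gives an outcome for $w$ and the rivals in which the rivals receive more than $r-b$. Lemma 5(b) then yields $b'\ge b$. By (ii), $D^+u(a)\le D^-w(b')\le D^-w(b)$.

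*(ii) implies (iii).* Call $x=(u,t)$ with $0<t\le d(u)$ a *ton*. An outcome *serves* $x$ if its claimant receives at least $t$. For tons $x=(u,t)$ and $y=(w,t')$, write $x\succ y$ if some outcome of $(u,w)$ serves $x$ but not $y$. Write $x\succeq y$ if $y\succ x$ fails.

Consider any profile in which $x$ and $y$ belong to distinct claimants. By consistency and Lemma 5, $x\succ y$ holds exactly when the smallest cap serving $x$ is below the smallest cap serving $y$. Any three tons can be assigned to three claimants of one profile. Hence $\succeq$ is complete and transitive, with strict part $\succ$. Moreover,

$$t<t'\ \text{ and }\ D^-u(t)>D^-w(t')\quad\Longrightarrow\quad(u,t)\succ(w,t'). \tag{8}$$

To see this, choose $t''\in(t,t')$ with $D^-w(t'')=D^-w(t')$, and an outcome of $(u,w)$ in which $w$ receives $t''$. If $u$ received $a<t$, then (ii) would give $D^-u(t)\le D^+u(a)\le D^-w(t')$. So this outcome serves $(u,t)$ but not $(w,t')$.

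Enumerate the pairs of positive rationals as $(\mu_l,\theta_l)$, $l\ge1$, and let $\xi_l$ be the ton $(L_{\mu_l,\theta_l},\theta_l)$. Define

$$\Phi(x)=\sum_{l:\,x\succeq\xi_l}2^{-l},\qquad \sigma(m,t)=\sup\{\Phi(\xi_l):\ \mu_l<m,\ \theta_l>t\}.$$

Then $x\succeq y$ implies $\Phi(x)\ge\Phi(y)$, and $\xi_l\succ y$ implies $\Phi(\xi_l)>\Phi(y)$.

The function $\sigma$ is non-decreasing in $m$ and non-increasing in $t$. If $m>m'$ and $t<t'$, choose $k,l$ with $m>\mu_k>\mu_l>m'$ and $t<\theta_k<\theta_l<t'$. By (8),

$$\sigma(m,t)\ge\Phi(\xi_k)>\Phi(\xi_l)\ge\sigma(m',t').$$

So $\sigma$ is a score.

Let $z$ be an outcome, and let $i,j,m,t,m',t'$ be as in Definition 4. Choose $t''\in(z_i,t)$ with $D^-u_i(t'')=D^+u_i(z_i)$, and put $x=(u_i,t'')$ and $y=(u_j,z_j)$. Since $z$ serves $y$ but not $x$, we have $y\succ x$.

By (8), $x\succ\xi_l$ whenever $\mu_l<m$ and $\theta_l>t$, so $\sigma(m,t)\le\Phi(x)$. Next choose $k$ with $D^-u_j(z_j)<\mu_k<m'$ and $t'<\theta_k<z_j$. By (8), $\xi_k\succ y$. Thus

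$$\sigma(m,t)\le\Phi(x)\le\Phi(y)\le\Phi(\xi_k)\le\sigma(m',t').$$

*(iii) implies (ii).* If $f_i<f_j$ and $D^+u_i(f_i)>D^-u_j(f_j)$, then $i$ is rationed. Choose $D^+u_i(f_i)>m>m'>D^-u_j(f_j)$ and $f_i<t<t'<f_j$. Then $\sigma(m,t)>\sigma(m',t')$, so the awards do not respect $\sigma$. ■

**Proof of Proposition 8.** (a) Replacing $\sigma$ by $\arctan\sigma$ does not change Definition 4, so we may assume that $\sigma$ is bounded. For a type $u$, let

$$F_u(z)=\int_0^z\sigma(u'(t),t)\,dt,\qquad 0\le z\le d(u).$$

The integrand is non-increasing, so $F_u$ is concave and continuous. Among the award vectors that maximize $\sum_iF_{u_i}(z_i)$, select the unique one that minimizes $\sum_iz_i^2$. This rule is anonymous, and it is consistent because both objectives are sums over claimants.

If $i$ is rationed and $z_j>0$, optimality gives $D^+F_{u_i}(z_i)\le D^-F_{u_j}(z_j)$. With the notation of Definition 4, the left side is at least $\sigma(m,t)$ and the right side is at most $\sigma(m',t')$. So the rule respects $\sigma$.

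Suppose two outcomes of a profile satisfy $z_i<\tilde z_i$ and $z_j>\tilde z_j$. Move a small amount from $j$ to $i$ in $z$, and the same amount from $i$ to $j$ in $\tilde z$. By concavity the sum of the two objective values does not fall, so both new vectors are maximizers. The sum of their squared norms falls strictly, which is a contradiction. Hence outcomes are comparable componentwise, and each award is 1-Lipschitz in the cap.

(b) Write $\sigma(m\pm,t)$ for the one-sided limits in the first argument. Let $Z$ be the Borel set of pairs $(m,m')$ for which there are positive rationals $t_1<t_2$ and $t'$ with

$$\sigma(m-,t_1)\le\sigma(m'+,t')\quad\text{and}\quad\sigma(m'-,t')\le\sigma(m+,t_2). \tag{9}$$

Fix $t_1,t_2,t'$. For all but countably many $m'$, the function $\sigma(\cdot,t')$ is continuous at $m'$. For such $m'$ at most one $m$ satisfies (9), because $m<\tilde m$ implies $\sigma(m+,t_2)<\sigma(\tilde m-,t_1)$. By Fubini's theorem, $Z$ is null.

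Suppose distinct award vectors $z,\tilde z$ of one problem respect $\sigma$. Then $z_i<\tilde z_i$ and $z_j>\tilde z_j$ for some $i,j$. Choose rationals $t_1<t_2$ in $(z_i,\tilde z_i)$ interior to a piece of $u_i$, with slope $m$. Choose a rational $t'\in(\tilde z_j,z_j)$ interior to a piece of $u_j$, with slope $m'$. Definition 4 for $z$ and for $\tilde z$ gives the two inequalities in (9), so $(m,m')\in Z$. ■

**Proof of Lemma 9.** (a) Reporting $\theta u_i$ with $\theta>0$ does not change the award. Hence $s_i(u,r)\le s_i((\theta u_i,u_{-i}),r)\le\theta u_i(f_i)$. Letting $\theta\to0$ gives $s_i\le0$ for every $i$, and $\sum_is_i\ge0$ forces $s=0$. For one claimant every rule is the $CEA$ rule.

(b) Since each $u_S$ is non-decreasing, we may raise $h$ until $h(N)=r$. Let $(y,\mu)\ge0$ be an optimal dual solution of (1) for $N$ and $z=r$. Then $u_N(r)=y\cdot b^N+\mu r$. The dual constraints do not depend on $S$ or $z$, so $u_S(z)\le y\cdot b^S+\mu z$ always. Therefore $x_i=y\cdot b^i+\mu h_i$ defines a core allocation. ■

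**Proof of Lemma 10.** Set the price of each good equal to its stated earnings plus $c$ times its emissions. The assumptions of Section 4.1 then hold. The constraint on the common resource is redundant, since every good uses at least one plant.

Firm $i$ alone can form exactly the convex combinations of the origin and the kinks of the graph of $w_i$. Hence $u_{\{i\}}=w_i$. No good earns more than $M$ per ton, and producing $z/e_S$ units of the joint good of $S$ earns $Mz$. ■

**Proof of Theorem 12.** *(ii) implies (i).* By (2), no report brings more than $\omega(d_{-i})$, and the true report brings $\min\{d_i,\omega(d_{-i})\}$. So the mechanism is incentive compatible.

Let $h$ be the vector of $CEA$ awards when all firms claim separately, with $h_i=0$ if $d_i=0$. We use the following fact.

(F) *If $h(N)=r$ and $S$ contains a firm with the largest $h_i$, then $S$ receives at most $h(S)$ against separate outsiders.*

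Indeed, $h(S)+\sum_{j\notin S}\min\{d_j,h(S)\}\ge h(N)=r$, so the number $\omega$ in (2) is at most $h(S)$.

Now let demands be subadditive. If no member of $S$ is rationed in $h$, then $S$ receives at most $d_S\le d(S)=h(S)$. Otherwise (F) applies. Lemma 9(b) gives stability.

*(i) implies (ii).* We use induction on the number $k$ of claimants. The case $k=1$ is Lemma 9(a). Let $k\ge2$, and assume (ii) for profiles with fewer claimants. For a profile $u$ on $K=\{1,\dots,k\}$ with demands $d_i$, define

$$\gamma=CEA(u,r),\qquad \beta(u_{-i})=\sup_wf_i((w,u_{-i}),r),\qquad \rho_i=\min\{d_i,\beta(u_{-i})\}.$$

Clearly $f(u,r)\le\rho$.

*Step 1. If $\rho\ge\gamma$, then $\rho=\gamma$.*

This is immediate if $d(K)\le r$, so assume $d(K)>r$. Apply Lemma 10 to $N=K\cup\{0\}$, with $w_0=0$, $w_i=u_i$, and $M$ larger than twice every slope. The joint goods are given by

$$e_{\{0,i\}}=d_i\ \ (i\in K),\qquad e_K=d(K),\qquad e_T=\tfrac12d(T)\ \ (T\subsetneq K,\ |T|\ge2).$$

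Every good emits at most the sum of $d_i$ over the plants it uses, where $d_0=0$. So every plan of a coalition $S$ emits at most $d(S)$. It follows that demands are subadditive and that $u_{\{0,i\}}=L_{M,d_i}$.

Let $T\subsetneq K$ with $|T|\ge2$. No good available to $T$ earns more than the sum of $Md_i/2$ over the plants it uses. Hence the largest profit of $T$ is $Md(T)/2$, attained by its joint good. Since $u_T(z)\le Mz$, we get $d_T=d(T)/2$.

Firm $0$ alone files no claim, so $v^-(K)=v^-(N)=Mr$. By (i) there is a core allocation $x$, and it must have $x_0\le0$. Therefore

$$\sum_{i\in K}v^-(\{0,i\})\le x(N)+(k-1)x_0\le Mr. \tag{10}$$

We now bound $V(\{0,i\}|P)$ from below, distinguishing two cases.

1) The outsiders claim separately, so their types are $u_{-i}$. By incentive compatibility, for every type $w$,

$$V(\{0,i\}|P)\ge M\min\{d_i,f_i((w,u_{-i}),r)\}-s_i((w,u_{-i}),r).$$

The award and surcharge on the right do not depend on $M$. Thus $\liminf_{M\to\infty}V(\{0,i\}|P)/M\ge\rho_i$.

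2) Some outsiders merge. There are then fewer than $k$ claimants, so the $CEA$ rule applies without surcharges. Let $\omega=\omega(d_{-i})>0$. Every block $T$ of at least two outsiders satisfies

$$\min\{d(T)/2,\omega\}<\sum_{j\in T}\min\{d_j,\omega\}.$$

Indeed, the right side equals $d(T)$ if $d_j\le\omega$ for all $j\in T$, and exceeds $\omega$ otherwise. By (2), $V(\{0,i\}|P)=M\min\{d_i,\omega_P\}$ for some $\omega_P>\omega$ that does not depend on $M$. The factor $\min\{d_i,\omega_P\}$ is at least $\gamma_i$, and is strictly larger if $\gamma_i<d_i$.

There are finitely many partitions, and $\rho_i>\gamma_i$ implies $\gamma_i<d_i$. Hence

$$\liminf_{M\to\infty}v^-(\{0,i\})/M\ge\gamma_i$$

for every $i$, with strict inequality if $\rho_i>\gamma_i$. Since $\gamma(K)=r$, (10) rules out a strict inequality.

*Step 2. $\rho=\gamma$ for every profile on $K$.*

Fix a type $\hat u$ with demand $r$. We use a second induction, on the number of claimants whose type is not $\hat u$.

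Let $u_i\ne\hat u$. The inductive hypothesis for $(\hat u,u_{-i})$, together with $\beta(u_{-i})\le r$ and (2), gives $\beta(u_{-i})=\omega(d_{-i})$. So at the profile $u$ we have $f_i\le\rho_i=\gamma_i$.

Consequently, the claimants of type $\hat u$ jointly receive at least their total under $\gamma$. This also holds in the initial case, where all claimants have type $\hat u$. They receive equal awards under $f$ and equal awards under $\gamma$, so each of them has $\rho_i\ge f_i\ge\gamma_i$. Thus $\rho\ge\gamma$, and Step 1 gives $\rho=\gamma$.

Finally, $f(u,r)\le\rho=\gamma$ and both vectors have the same total, so $f(u,r)=\gamma$. Lemma 9(a) gives $s=0$, which completes the induction on $k$. ■

**Proof of Theorem 13.** Let $h$ be the vector of awards when all firms claim separately, with $h_i=0$ if $d_i=0$. Fix $S\ne N$ with $u_S\ne0$. We use the following fact.

(G) *Suppose $h(N)=r$, and a type $w$ receives $b>h(S)$ against the separate outsiders of $S$. Then the profile consisting of all the separate claimants and $w$ has an outcome in which $w$ receives $b$ and the firms receive $h'\le h$, with $h'(N)<r$.*

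To prove it, extend the given outcome by Lemma 5(a). By consistency, $h'$ and $h$ are outcomes of the same profile. The outsiders receive at most $r-b<h(N\setminus S)$ in $h'$. Lemma 5(b) gives $h'\le h$ and $h'\ne h$.

(a) Let $0<\theta<1$, and let $b$ be the award of $\theta u_S$ against the separate outsiders. Suppose $b>h(S)$. Separability gives $b\le d_S=d(S)$, so some member of $S$ is rationed in $h$, and $h(N)=r$. Take $h'$ from (G). Since $h'_i<b$, Theorem 7(ii) gives

$$D^+u_{\{i\}}(h'_i)\le\theta D^-u_S(b)\quad\text{for all }i\in S,$$

the inequality being trivial if $d_i=0$.

Let $y$ be an optimal division of $b$ within $S$. Some member has $y_i>h'_i$. Taking a small amount away from that member shows that

$$D^-u_S(b)\le D^-u_{\{i\}}(y_i)\le D^+u_{\{i\}}(h'_i).$$

As $D^-u_S(b)>0$, this is a contradiction. So $b\le h(S)$ for every $\theta<1$. By (4), $v^-(S)\le u_S(h(S))$, and Lemma 9(b) applies.

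(b) *Sufficiency.* Here $h(N)=r$, and a single firm receives $h_i$ against separate outsiders. Let $|S|\ge2$, and suppose $S$ receives $b>h(S)$ against separate outsiders. Take $h'$ from (G).

Some firm $l$ has $h'_l<r/n\le d_l$, so (5) gives $b<2r/n$. Every $i\in S$ then satisfies $b\le2h'_i$. This follows from (5) if $i$ is rationed in $h'$, and from $h'_i=d_i\ge r/n$ otherwise. Adding over two members gives $b\le h'(S)\le h(S)$, a contradiction. Surcharges are non-negative, so Lemma 9(b) applies.

*Necessity.* If (5) fails, consistency provides two types $(u,w)$ that receive $(a,b)$ at cap $r=a+b$, with $a<d(u)$ and $b>2r/3$. Let $L=L_{\varepsilon,r/3}$ with $0<\varepsilon<D^+u(a)$. By (3), $L$ receives at most $a<r/3$ against $w$. It is rationed, so the cap is exhausted and $w$ receives at least $b$ against $L$. Let $s_0$ be the surcharge of $w$ in that problem.

Apply Lemma 10 to three firms of type $L$, with $e_S=2r$ for each pair. Then $d_i=r/3$, $d_N>r$ and $v^-(N)=Mr$. Each pair could report $w$, so its worth is at least $Mb-s_0$. A non-empty core requires $3(Mb-s_0)\le2Mr$, which fails for large $M$.

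(c) *Sufficiency.* Surcharges are zero by Lemma 9(a), and the case $n=1$ is trivial. Otherwise order the firms so that $d_1\le\dots\le d_n$. Then

$$\sum_i\min\{d_i,d_2\}=d_1+(n-1)d_2\ge\tfrac n2(d_1+d_2)\ge r.$$

So $h(N)=r$, and firms $2,\dots,n$ all receive the largest award. Fact (F) applies to every coalition with at least two members, and a single firm receives $h_i$. Lemma 9(b) gives stability.

*Necessity.* If $f\ne CEA$, some claimant receives more than a rationed one. By consistency there are two types $(u,w)$ that receive $(a,b)$ at cap $r=a+b$, with $a<d(u)$ and $b>r/2$. Let $L=L_{\varepsilon,r}$ with $0<\varepsilon<D^+u(a)$. As in (b), $w$ receives at least $b$ against $L$, for some surcharge $s_0$.

Apply Lemma 10 with $w_0=0$, $w_1=w_2=L$ and $e_S=2r$ for each pair. Then $d_N>r$ and $d_i+d_j\ge r$ for $i\ne j$. We have $v^-(N)=v^-(\{1,2\})=Mr$, and each of the other two pairs is worth at least $Mb-s_0$. A non-empty core requires $Mr+2(Mb-s_0)\le2Mr$, which fails for large $M$. ■
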